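# A short proof of the uniform approximation rates of kernel fuzzy systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We reprove Long's almost sure approximation rates for fuzzy systems on an interval. The rule centres are independent with a continuous positive density. The if-part sets form a complete partition generated by an even, nonnegative kernel of bounded variation with finite second moment. The estimate by the first modulus of continuity is obtained by counting sample points in cells, and it holds with $\log k/k$ in place of its square root. The estimate by the second modulus, for the target extended by zero, follows from monotonicity and Hoeffding's inequality.

## 1. Introduction

A fuzzy system turns finitely many IF–THEN rules into a function. Such functions are universal approximators [1], and one wants to know how fast the error falls as rules are added [2, 3]. Long [4] studied this question for a system $F_k$ with $k$ rules, centred at a random sample with density $h$, whose membership functions are copies of a kernel $\chi$ at scale $\sigma_k$. Put $\lambda_k=\log k/k$. The main results of [4], its Theorems 4 and 5, are the almost sure estimates

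$$\|F_k-f\|\le C\Big(\frac{\sqrt{\lambda_k}}{\sigma_k}+\omega(fh,\sqrt{\delta_k})+\omega(h,\sqrt{\delta_k})\Big),\tag{A}$$

$$\|F_k-f\|\le C\Big(\frac{\sqrt{\lambda_k}}{\sigma_k}+\omega^*(fh,\sigma_k)+\omega^*(h,\sigma_k)\Big)\tag{B}$$

for continuous $f$ and large $k$. Here $\omega$ and $\omega^*$ are the first and second moduli of continuity, and $\delta_k=\sigma_k^2\int t^2\chi(t)\,dt$.

The system $F_k$ is the Nadaraya–Watson estimator with noiseless data, and the proof in [4] takes the classical statistical route [5]. It compares $F_k$ with a quotient of expectations. It controls the numerator and denominator through integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality, and then applies theorems on singular integrals from [6]. The recent analysis of the same operator by Gao, Hu, Sun and Zhou [7] also passes through this quotient, using a net and Bernstein's inequality. Finer sampling estimates for kernel regression are given in [8, 9].

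Our main observation is that (A) does not require any sum to be close to its expectation. The error is at most an average of nonnegative terms with small mean, so an upper bound within a constant factor is enough. A union bound on the number of points per cell supplies it. This removes the quotient, the theorem on empirical distributions and the singular integrals, and gives a stronger estimate. Estimate (B) does depend on cancellation. There we keep the comparison with the mean, but obtain it directly from monotonicity, using only Hoeffding's inequality for scalar sums.

The closest precedent for the counting argument is that of Senger, Sun and Wu [10]. They count points in annuli, for deterministic quasi-uniform centres and kernels with pointwise polynomial decay. The use of positivity with a modulus of continuity is classical [11]. Lemma 1 combines the textbook balls-in-bins bound [12] with an upper-sum estimate in the spirit of Koksma's inequality. Lemma 4 adapts the usual proof of the Glivenko–Cantelli theorem; see [8] for related monotonicity arguments.

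Two points in the statements of [4] need care.

- Its proof uses the total variations of $f\chi$ and of $\chi$, although their finiteness is not among its hypotheses. We assume only that $\chi$ has bounded variation, and treat every continuous $f$. Some regularity of $\chi$ is necessary (Example 1).
- It states (B) for kernels with a finite moment of any order $\alpha>0$. If $h$ is extended by zero when its modulus is taken, this is true but trivial (Remark 1). If the modulus of $h$ is taken inside the interval, as in the corollaries of [4], it is true for $\alpha\ge2$ (Theorem 5) and false for every $\alpha<2$ (Example 2). The Lipschitz rate deduced in [4] nevertheless holds for all $0<\alpha\le2$ (Corollary 6).

Section 2 fixes the setting, Section 3 gives the counting argument, and Section 4 derives the rates. The examples are in Section 5, and Section 6 concludes.

## 2. Preliminaries

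Let $U=[a,b]$, and let $\|\cdot\|$ be the supremum norm on $U$. The points $x_1,x_2,\dots$ are independent with density $h\in C(U)$, where $h\ge\varepsilon_0>0$. The kernel $\chi\ge0$ has finite total variation $V$ on $\mathbb R$. We write

$$m_\alpha=\int_{\mathbb R}|t|^\alpha\chi(t)\,dt$$

and assume $0<m_0<\infty$. Then $\chi$ vanishes at $\pm\infty$, so $\sup\chi\le V/2$.

Given scales $\sigma_k>0$, set $\chi_k(t)=\sigma_k^{-1}\chi(t/\sigma_k)$. For $f\in C(U)$, the rules with if-part memberships $\chi_k(x-x_i)$ and outputs $f(x_i)$ define

$$F_k(x)=\frac{\sum_{i=1}^k f(x_i)\chi_k(x-x_i)}{\sum_{i=1}^k\chi_k(x-x_i)},\qquad x\in U.$$

As in [4], the rules are assumed to be *$\varepsilon_0$-complete*. We need this only almost surely for large $k$:

$$g_k(x):=\frac1k\sum_{i=1}^k\chi_k(x-x_i)\ge\varepsilon_0\qquad(x\in U).\tag{1}$$

Both proofs start from the resulting inequality

$$\varepsilon_0\,|F_k(x)-f(x)|\le\Big|\frac1k\sum_{i=1}^k\big(f(x_i)-f(x)\big)\chi_k(x-x_i)\Big|.\tag{2}$$

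The scales in [4] are *regularizing*: $\sigma_k\to0$ and $\sum_k\exp(-\eta\sqrt k\,\sigma_k^2)<\infty$ for all $\eta>0$. This forces $\sqrt k\,\sigma_k^2\to\infty$, and hence $\sqrt{\lambda_k}/\sigma_k\to0$. Our estimates do not need this condition. We also omit the normalization $\chi_k\le1$ of [4], which cannot hold as $\sigma_k\to0$.

**Definition 1.** Put $\Delta_s\phi(x)=\phi(x+s)+\phi(x-s)-2\phi(x)$. For $J=U$ or $J=\mathbb R$, let

$$\omega(\phi,\delta)=\sup\{|\phi(u)-\phi(v)|:\ u,v\in U,\ |u-v|\le\delta\},$$

$$\omega^*_J(\phi,\delta)=\sup\{|\Delta_s\phi(x)|:\ 0\le s\le\delta,\ x\pm s\in J\}.$$

Functions on $U$ are given the value zero outside $U$.

Dividing a step into $n=\lceil t\rceil$ equal parts gives

$$\omega(\phi,t\delta)\le\lceil t\rceil\,\omega(\phi,\delta),\qquad \omega_J^*(\phi,t\delta)\le\lceil t\rceil^2\omega_J^*(\phi,\delta).\tag{3}$$

The second inequality uses the identity $\Delta_{ns}\phi(x)=\sum_{|j|<n}(n-|j|)\Delta_s\phi(x+js)$.

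Throughout, $C$ denotes a nonrandom constant independent of $k$ and $x$.

## 3. Approximation property

**Lemma 1.** *Almost surely, for all large $k$, every function $\phi\ge0$ of bounded variation on $U$ satisfies*

$$\frac1k\sum_{i=1}^k\phi(x_i)\le8\int_U\phi h+8\lambda_k\operatorname{Var}\phi .$$

**Proof.** For $k\ge3$, cut $U$ into $n=\lceil k/\log k\rceil\le k$ intervals of probability $1/n$, and put $m=\lceil8k/n\rceil\ge4\log k$. The probability that some interval contains at least $m$ of the first $k$ points is at most

$$n\binom km n^{-m}\le n\Big(\frac{ek}{mn}\Big)^m\le k\Big(\frac e8\Big)^m\le ke^{-m}\le k^{-3}.$$

By the Borel–Cantelli lemma, almost surely for large $k$, each interval $I$ contains at most $8k/n$ points. The supremum of $\phi$ on $I$ exceeds its weighted mean $n\int_I\phi h$ by at most $\operatorname{Var}_I\phi$. Hence

$$\frac1k\sum_{i=1}^k\phi(x_i)\le\frac8n\sum_I\sup_I\phi\le8\int_U\phi h+\frac8n\operatorname{Var}\phi,$$

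and $1/n\le\lambda_k$. ∎

**Theorem 2.** *Under the assumptions of Section 2, almost surely, for all large $k$ and all $f\in C(U)$,*

$$\|F_k-f\|\le\frac{8\|h\|}{\varepsilon_0}\int_{\mathbb R}\omega(f,\sigma_k|t|)\chi(t)\,dt+\frac{32V\|f\|}{\varepsilon_0}\,\frac{\lambda_k}{\sigma_k}.\tag{4}$$

*In particular, $\|F_k-f\|\to0$ almost surely if $\sigma_k\to0$ and $\lambda_k/\sigma_k\to0$.*

**Proof.** Fix $x\in U$. The right side of (2) is at most $\frac1k\sum_i\phi(x_i)$, where

$$\phi(u)=\omega(f,|x-u|)\,\chi_k(x-u).$$

The first factor lies in $[0,2\|f\|]$ and is monotone on each side of $x$, so its variation is at most $4\|f\|$. The second factor is at most $V/(2\sigma_k)$ and has variation at most $V/\sigma_k$. Therefore

$$\operatorname{Var}\phi\le\frac{4V\|f\|}{\sigma_k},\qquad \int_U\phi h\le\|h\|\int_{\mathbb R}\omega(f,\sigma_k|t|)\chi(t)\,dt.$$

Lemma 1 holds for all $\phi$ at once, so it gives (4). The last assertion follows by dominated convergence. ∎

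This includes the universal approximation theorem [4, Theorem 3].

## 4. Uniform approximation rates

From now on $\chi$ is even. We treat the two estimates in turn:

1. the estimate (A) under the test function condition, which follows from Theorem 2;
2. the estimate (B) under a moment condition, for which we keep the signs in (2).

The test function condition of [4] asks, with $\sigma_k\to0$, that

$$\int u^2\chi_k(x_0-u)\,du=x_0^2+\delta(x_0,\sigma_k)\quad\text{and}\quad\delta(x_0,\sigma_k)\to0$$

for some $x_0$. The integral equals $m_0x_0^2+m_2\sigma_k^2$. So the condition implies that $m_2<\infty$ and $\delta(x_0,\sigma_k)=m_2\sigma_k^2=\delta_k$.

**Theorem 3.** *Under the assumptions of Section 2, let $m_2<\infty$ and $f\in C(U)$. Almost surely, for all large $k$,*

$$\|F_k-f\|\le C\Big(\frac{\lambda_k}{\sigma_k}+\omega(f,\sqrt{\delta_k})\Big),\tag{5}$$

*and consequently* (A) *holds.*

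**Proof.** Since $\lceil s\rceil\le1+s^2$ for $s\ge0$, (3) gives

$$\omega(f,\sigma_k|t|)\le(1+t^2/m_2)\,\omega(f,\sqrt{\delta_k}).$$

The integral in (4) is thus at most $(m_0+1)\,\omega(f,\sqrt{\delta_k})$, which proves (5). The identity

$$h(u)\big(f(u)-f(v)\big)=(fh)(u)-(fh)(v)-f(v)\big(h(u)-h(v)\big)$$

shows that $\varepsilon_0\,\omega(f,\delta)\le\omega(fh,\delta)+\|f\|\,\omega(h,\delta)$. As $\lambda_k\le\sqrt{\lambda_k}$, (A) follows. ∎

The moduli here are taken inside $U$. Extending the functions by zero can only increase them, so (A) holds under either convention.

For (B) we use Hoeffding's inequality [13]: the average of $k$ independent $[0,1]$-valued random variables differs from its expectation by more than $s$ with probability at most $2e^{-2ks^2}$. The next lemma does not use (1).

**Lemma 4.** *Let $\phi\in C(U)$ and $S_k(x)=\frac1k\sum_{i=1}^k\phi(x_i)\chi\big((x-x_i)/\sigma_k\big)$. Almost surely, $\|S_k-\mathbb ES_k\|\le C\sqrt{\lambda_k}$ for all large $k$.*

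**Proof.** Write $\phi$ as the difference of its positive and negative parts, and $\chi$ as a difference of bounded, nonnegative, nondecreasing functions. By bilinearity we may assume that $0\le\phi\le1$ and replace $\chi$ by a nondecreasing function $\psi:\mathbb R\to[0,1]$.

Now $S_k$ and $\mu=\mathbb ES_k$ are nondecreasing with values in $[0,1]$. The function $\mu$ is continuous, because $\psi$ has countably many jumps and $x_1$ has a density. Choose nonrandom points $a=t_0\le\dots\le t_k=b$ with $\mu(t_j)-\mu(t_{j-1})\le1/k$. By monotonicity,

$$\|S_k-\mu\|\le\max_j|S_k(t_j)-\mu(t_j)|+1/k.$$

By Hoeffding's inequality, the maximum exceeds $2\sqrt{\lambda_k}$ with probability at most $2(k+1)k^{-8}$. The Borel–Cantelli lemma completes the proof. ∎

**Theorem 5.** *Under the assumptions of Section 2, let $\chi$ be even, let $f\in C(U)$, and put*

$$W(s)=\omega^*_{\mathbb R}(fh,s)+\omega^*_U(h,s).$$

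*Almost surely, for all large $k$,*

$$\|F_k-f\|\le C\Big(\frac{\sqrt{\lambda_k}}{\sigma_k}+\int_0^\infty W(\sigma_kt)\chi(t)\,dt\Big).\tag{6}$$

*If $m_2<\infty$, the integral is at most $C\,W(\sigma_k)$, so* (B) *holds with these moduli.*

**Proof.** Apply Lemma 4 with $\phi=f$ and with $\phi=1$. Uniformly in $x\in U$, the average in (2) is within $C\sqrt{\lambda_k}/\sigma_k$ of its expectation. Put $q=fh-f(x)h$. Since $q(x)=0$ and $\chi$ is even, that expectation is

$$\int_{\mathbb R}q(x+\sigma_kt)\chi(t)\,dt=\int_0^\infty\Delta_{\sigma_kt}\,q(x)\,\chi(t)\,dt .$$

Now $\Delta_sq(x)=\Delta_s(fh)(x)-f(x)\Delta_sh(x)$, and $|\Delta_s(fh)(x)|\le W(s)$. To prove (6), it remains to show that $|f(x)\Delta_sh(x)|\le CW(s)$.

If $x\pm s\in U$, this holds with $C=\|f\|$. Otherwise, by symmetry, suppose $x+s>b$. Then $(fh)(x)=\Delta_s(fh)(x+s)$, so $|f(x)|\le W(s)/\varepsilon_0$, while $|\Delta_sh(x)|\le2\|h\|$. This proves (6).

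Finally, (3) gives $W(\sigma_kt)\le(1+t)^2W(\sigma_k)$, which yields the last assertion. ∎

**Corollary 6.** *In Theorem 5, let $h$ be uniform and $0<\alpha\le2$. Suppose that $m_\alpha<\infty$ and that $f$, extended by zero, satisfies $\omega^*_{\mathbb R}(f,s)=O(s^\alpha)$. Almost surely, for all large $k$,*

$$\|F_k-f\|\le C\big(\sqrt{\lambda_k}/\sigma_k+\sigma_k^\alpha\big).$$

*For $\sigma_k\asymp\lambda_k^{1/(2+2\alpha)}$, the error is therefore $O\big((\log k/k)^{\alpha/(2+2\alpha)}\big)$.*

**Proof.** Here $W(s)=\omega^*_{\mathbb R}(f,s)/(b-a)$. This is bounded and $O(s^\alpha)$ at zero, so $W(s)\le Cs^\alpha$ for all $s>0$. The integral in (6) is then at most $Cm_\alpha\sigma_k^\alpha$. ∎

This is [4, Corollary 7]. For $m_2<\infty$, the same formula for $W$ gives [4, Corollary 6].

**Remark 1.** Our $W$ follows the usage of [4], where $f$ is zero outside $U$ and a uniform density has second modulus zero.

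The definition in [4] restricts the centre of the difference to $U$. For $p=fh$ this changes the modulus by at most a factor of $3$. Indeed, let $w$ be the restricted modulus at $\delta$. Centring at $b$ gives $|p(b-r)-2p(b)|\le w$ for $0<r\le\delta$. Letting $r\to0$ gives $|p(b)|\le w$, and hence $|p(b-r)|\le3w$. For $y>b$ and $s\le\delta$ we then have $|\Delta_sp(y)|=|p(y-s)|\le3w$. The case $y<a$ is symmetric. By (3), requiring $s<\delta$, as [4] does, also changes only constants.

If $h$ too is extended by zero in (B), centring at $b$ gives $\omega^*(h,\delta)\ge h(b)\ge\varepsilon_0$ for every $\delta>0$. Under that reading, (B) follows from $\|F_k-f\|\le2\|f\|$ with no moment condition.

**Remark 2.** If $\chi$ is even, $\sigma_k\to0$ and $\sqrt{\lambda_k}/\sigma_k\to0$, then (1) holds automatically after decreasing $\varepsilon_0$. Indeed, Lemma 4 gives $\|g_k-\mathbb Eg_k\|\to0$ almost surely, and

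$$m_0\|h\|\ \ge\ \mathbb Eg_k(x)\ \ge\ \min h\int_0^{(b-a)/(2\sigma_k)}\chi(t)\,dt\ \longrightarrow\ \tfrac12m_0\min h.$$

This covers all regularizing scales and the final choice of scale in Corollary 6.

## 5. Examples

These examples explain the hypotheses and are not used in the proofs. In each, $h$ is uniform and $\sigma_k=k^{-1/8}$. This scale is regularizing, and $\sqrt{\lambda_k}/\sigma_k=o(\sigma_k^2)$. Let $f_0\ge0$ be a nonzero $C^2$ function with compact support in $(a,b)$. The constant $c$ normalizes each kernel so that $m_0=1$.

**Example 1 (the kernel needs some regularity).** Let $G\subset\mathbb R$ be symmetric, open and dense, with $\int_G(1+t^2)\,dt<\infty$. Put

$$\chi(t)=c\max\big(\mathbf 1_G(t),e^{-t^2}\big).$$

This kernel is bounded, positive and even, and $m_2<\infty$. Condition (1) holds by Remark 2, applied to the Gaussian minorant. On the dense set $U\cap\bigcap_{i\le k}(x_i+\sigma_kG)$ all weights are equal, so $F_k$ is constant there. For $f=f_0$ it follows that $\|F_k-f_0\|\ge\|f_0\|/2$ for every $k$. The bounds in Theorems 3 and 5, however, tend to zero.

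**Example 2 (a moment of order $\alpha<2$ does not give (B)).** Choose $\alpha<\beta<2$, and take $\chi(t)=c(1+|t|)^{-1-\beta}$ and $f=f_0$. Then $m_\alpha<\infty$, and

$$\sqrt{\lambda_k}/\sigma_k+W(\sigma_k)=O(\sigma_k^2).$$

On the other hand, $\chi_k(b-u)\ge c_1\sigma_k^\beta$ for all $u\in U$, with $c_1>0$. Almost surely $g_k(b)$ stays bounded, by Remark 2, and $\frac1k\sum_if_0(x_i)\to\int f_0h>0$. Hence

$$F_k(b)-f_0(b)\ge c_2\sigma_k^\beta$$

for some $c_2>0$ and all large $k$. The error is not $O(\sigma_k^2)$.

**Example 3 (the extension of $f$ by zero matters in (B)).** Take $f(x)=x$ and $\chi(t)=ce^{-t^2}$. Both $\omega_U^*(fh,\cdot)$ and $\omega_U^*(h,\cdot)$ vanish. At $x=b$, the average in (2) has expectation

$$-\frac{\sigma_k}{b-a}\int_0^{(b-a)/\sigma_k}t\chi(t)\,dt.$$

By Lemma 4 and Remark 2, $|F_k(b)-f(b)|\asymp\sigma_k$ almost surely. This is not $O(\sqrt{\lambda_k}/\sigma_k)$, so $\omega^*_{\mathbb R}$ cannot be replaced by $\omega^*_U$ in Theorem 5.

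## 6. Conclusion

For complete rule bases and kernels of bounded variation, universal approximation and the first-order rate rest on one fact: almost surely for large $k$, no cell of a partition into about $k/\log k$ equally likely intervals holds more than eight times its share of the sample. For even kernels, the second-order rate follows from Hoeffding's inequality on a grid and one symmetrization. With the conventions of Remark 1, these two arguments give both main estimates of [4] for every continuous target when the second moment is finite, and they give its Lipschitz rate for all $0<\alpha\le2$.
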